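\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Div}{Div}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{The Number of Leaders Needed to Steer a Flock\\ on a Moving Geometric Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the linearized Vicsek model, $N$ agents start at random in the unit square, move with speed $v$, and average their headings over a radius $\eps$. How many leaders are needed to turn the whole flock to a prescribed heading? Earlier work gives sufficient conditions only. We treat the motion of the agents as an adversarial attack on Laplace learning, with the leaders as labels. For $\eps\gg N^{-1/4}$ and $v\ll\eps^2$, up to logarithms, we prove that the critical number of leaders has order $\max\{1,Nv\}$, whatever the radius, and that an explicit differential equation decides the constant. For $\eps^2\lesssim v\ll\eps$ we prove that $Nv^2/\eps^2$ leaders suffice, up to logarithms, and that this many are necessary if the interaction is cut off smoothly.
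\end{abstract}

\noindent\textbf{Keywords:} Graph Laplacian; Vicsek model; Leader--follower consensus; Robust certification

\section{Introduction}

Let $x_1(0),\dots,x_{N+M}(0)$ be independent uniform points in $[0,1]^2$. The first $N$ are \emph{followers}, the other $M$ are \emph{leaders}, and $\beta:=M/N$. Agent $i$ has a heading $\theta_i(t)$ and moves in the plane by
\[ x_i(t+1)=x_i(t)+v\,e(\theta_i(t+1)),\qquad e(\theta)=(\cos\theta,\sin\theta). \]
The leaders keep a fixed heading $\theta_*$. Each follower averages over its current neighbors, itself included:
\begin{equation}\label{eq:model}
\theta_i(t+1)=\frac{\sum_jW_{ij}(t)\theta_j(t)}{\sum_jW_{ij}(t)},\qquad W_{ij}(t)=\eta\Big(\frac{|x_i(t)-x_j(t)|}{\eps}\Big).
\end{equation}
For $\eta=\one_{[0,1)}$ this is the noiseless linearized Vicsek model \cite{Vicsek,JLM}. We say that the flock is \emph{steered} if $\theta_i(t)\to\theta_*$ for every $i$.

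Simulations of related models show that a small informed minority can guide a large group \cite{Couzin}. In \eqref{eq:model} one leader is enough if the neighbor graphs stay suitably connected \cite{JLM}, but this is a hypothesis on the unknown trajectory. Liu, Han and Hu \cite{LHH} asked how many leaders are needed in terms of the parameters alone, and gave sufficient conditions. The best such condition we know of, proved for a sampled-data version of the model \cite{LWWDH}, requires $\beta\gtrsim v/\eps$ and $N\beta\eps^2\gg\log N$. To our knowledge no matching necessary condition has been found. Our aim is \emph{to find the true threshold}.

\subsection{Our Contribution}

If the positions are frozen, \eqref{eq:model} is an iteration for Laplace learning at label rate $\beta$. Thorpe and Wang \cite{TW} certified Laplace learning against an adversary who moves every point by at most $c\sqrt\beta\,\eps$. Their idea is that the large data limit rests on a few deterministic estimates, and that these survive all such attacks at once. The attack may therefore depend on the data in any way. We take the attacker to be the flock itself.

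The followers travel much farther than the certified radius. We show, however, that their motion is the sum of a slowly varying Lipschitz deformation and an attack within that radius, and we certify the graph heat flow against every motion of this form. This gives Table~\ref{tab}. The second row holds for the classical indicator kernel. The necessity statement in the third row is proved only for smooth cutoffs.

\begin{table}[ht]
\centering\small
\caption{Number of leaders that steers the flock. The last two rows take $N\eps^4$ larger than a power of $\log N$, and the speed ranges are given up to logarithms.}\label{tab}
\begin{tabular}{llll}
\toprule
Speed & Leaders & Status & Reference\\
\midrule
$v\lesssim\eps$ & $\max\{Nv/\eps,\ \eps^{-2}\log N\}$ & sufficient & \cite{LWWDH}\\
$v\ll\eps^2$ & $\max\{1,Nv\}$ & necessary and sufficient & Theorem~\ref{thm:slow}\\
$\eps^2\lesssim v\ll\eps$ & $Nv^2/\eps^2$, up to logarithms & sufficient; necessary for smooth $\eta$ & Theorems~\ref{thm:suff}, \ref{thm:nec}\\
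\bottomrule
\end{tabular}
\end{table}

\subsection{Additional Related Works}

The random framework for \eqref{eq:model} is due to Tang and Guo \cite{TG}, who bound changes of neighbors by counting agents in annuli and then perturb the spectral gap. Without leaders, this method gives synchronization for $\eps\gg(\log N/N)^{1/6}$ and $v\lesssim\eps^5/\log N$; see also \cite[Theorem 6]{LWWDH}. The connectivity radius is reached in \cite{CLG}, at far smaller speeds, and more general interactions are studied in \cite{CL}. The length $\eps/\sqrt\beta$ over which a label acts was identified in \cite{CST}.

Random walks among time-dependent conductances can be ballistic \cite{HK}, while Gaussian bounds hold if the degrees increase in time \cite{DHZ}. Our degrees need not be monotone, and we split them into a part of bounded variation and a very small remainder. We also use mirror coupling \cite{LR}, a Campanato-type comparison across dyadic scales, and the exponential weights of Davies \cite{Davies}.

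\subsection{Organization}

Section~\ref{sec:main} states the results, Section~\ref{sec:ratio} analyzes the limiting equation, and Section~\ref{sec:conc} lists what remains open. The appendix contains the proofs.

\subsection{Notation}

The parameters $\eps,v,M$ depend on $N$, which is large, and $L:=\log N$. The positive constants $c,C$ depend only on $\eta$ and on the angle $\alpha$ below, and may change between occurrences. ``With high probability'' means with probability tending to one. We write $a\wedge b=\min\{a,b\}$ and $\osc u=\sup u-\inf u$.

\section{Main Theory}\label{sec:main}

\subsection{Preliminaries and Assumptions}

All initial headings, and the fixed target $\theta_*$, lie in $[-\pi,\pi]$. We use the following assumptions.
\begin{itemize}
\item[(A1)] The initial positions are independent and uniform in $[0,1]^2$, $\eps\to0$, $v>0$ and $1\le M\le N$.
\item[(A2)] The kernel $\eta$ is non-increasing, at least $1$ on $[0,1)$, and zero on $[2,\infty)$. It is either Lipschitz or equal to $\one_{[0,1)}$.
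\item[(A3)] The mean initial heading of the followers converges in probability to a constant $\bar\theta$, and $\alpha:=\bar\theta-\theta_*$ satisfies $0<|\alpha|<2\pi$.
\end{itemize}
The usual choice of independent uniform headings satisfies (A3) with $\bar\theta=0$ for every $\theta_*\neq0$. The necessary condition for fast flocks uses one more assumption.
\begin{itemize}
\item[(A4)] The followers' initial headings are iid with mean $\bar\theta$, independently of the positions. The kernel is Lipschitz and $|\eta'|\le C\eta(1+|\log\eta|)^2$ almost everywhere on $\{\eta>0\}$.
\end{itemize}
An example is the bump function $\eta(t)=\exp(1-3/(4-t^2))\one_{t<2}$.

\subsection{Steering a Flock with Few Leaders}

A slow flock turns out to move like a rigid square, and only the leaders inside that square can turn it. So we ask: \emph{does the flock turn before it slides off its leaders?} Put
\[ f(\ph)=e(\theta_*+\ph)-e(\theta_*),\qquad A(z)=(1-|z_1|)_+(1-|z_2|)_+ . \]
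Here $vf(\ph)$ is the velocity, relative to the leaders, of an agent with heading error $\ph$, and $A(z)$ is the overlap of two unit squares at offset $z$. For $\mu\in[0,\infty)$ consider
\begin{equation}\label{eq:ode}
z'=f(\ph),\qquad \ph'=-\mu A(z)\ph,\qquad z(0)=0,\quad\ph(0)=\alpha .
\end{equation}

\begin{definition}[Capturing and escaping ratios]
The ratio $\mu$ is \emph{capturing} if $\sup_{s\ge0}|z(s)|_\infty<1$, and \emph{escaping} if $\sup_{s\ge0}|z(s)|_\infty>1$. We also call $\mu=\infty$ capturing.
\end{definition}

\begin{theorem}[Sharp threshold for slow flocks]\label{thm:slow}
Assume (A1--A3), $N\eps^4\ge L^{30}$ and $v\le L^{-30}\eps^2$. Let $M/(Nv)\to\mu\in[0,\infty]$, and if $0<\mu<\infty$ let $M\to\infty$. If $\mu$ is capturing, then with high probability the flock is steered. If $\mu$ is escaping, then with high probability no follower's heading converges to $\theta_*$.
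\end{theorem}

\begin{remark}
In this range a single leader succeeds if $Nv\to0$ and fails if $Nv\to\infty$. The threshold depends on neither $\eps$ nor $\eta$.
\end{remark}

A faster flock can tear, and a second threshold appears.

\begin{theorem}[Certified steering]\label{thm:suff}
Assume (A1--A2), $N\beta\eps^2\ge L^{17}$ and
\[ v\le L^{-9}\min\{\beta,\sqrt\beta\,\eps\}. \]
With high probability the following holds for every choice of initial headings: $|\theta_i(t)-\theta_*|\le Ce^{-c\beta t}$ for all $i$ and $t$.
\end{theorem}

\begin{theorem}[Tearing]\label{thm:nec}
Assume (A1--A4), $Nv^2\ge L^{30}$ and
\[ L^{15}\sqrt\beta\,\eps\le v\le L^{-9}\eps . \]
Then with high probability the flock is not steered.
\end{theorem}

\begin{remark}
The critical speed $\sqrt\beta\,\eps$ has the same form as the certified radius in \cite{TW}. Informally, turning takes $1/\beta$ steps, during which a strip of width $v/\beta$ slides off the leaders. The strip is held if its width is less than $\eps/\sqrt\beta$.
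\end{remark}

\begin{corollary}\label{cor:all}
Assume (A1--A3), $N\eps^4\ge L^{90}$ and $v\le L^{-9}\eps$, and put
\[ M_*=\max\{1,\ Nv,\ Nv^2/\eps^2\}. \]
If $M\ge L^{18}M_*$, the flock is steered with high probability. If (A4) holds and $M\le L^{-60}M_*$, then with high probability it is not.
\end{corollary}

The same certificate also applies when there are no leaders.

\begin{theorem}\label{thm:none}
Assume (A1--A2), but with $M=0$, and let $N\eps^4\ge L^{21}$ and $v\le L^{-11}\eps^2$. With high probability, for every choice of initial headings, all headings converge to a common limit.
\end{theorem}

\section{Critical Ratio Analysis}\label{sec:ratio}

\begin{proposition}
All large $\mu$ are capturing and all small $\mu$ are escaping. If $\bar\theta=0$ and $0<|\theta_*|\le\pi/2$, there is $\mu_c\in(0,\infty)$ such that every $\mu>\mu_c$ is capturing and every $\mu<\mu_c$ is escaping.
\end{proposition}

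\begin{proof}
While $|z|_\infty\le1/2$ we have $|\ph(s)|\le|\alpha|e^{-\mu s/4}$, and so $|z|\le4|\alpha|/\mu$. Thus every $\mu>8|\alpha|$ is capturing. Since $f(\alpha)\ne0$, the ratio $0$ is escaping, and by continuity so are small ratios.

Under the extra hypothesis, both components of $f(\ph(s))$ are nonzero and keep their signs. Hence $y_j=|z_j|$ increases strictly. Suppose that $\mu$ is not escaping. Then $y_j<1$ for all time and $\ph\to0$. In the variable $u=|\alpha|-|\ph|\in[0,|\alpha|)$,
\[ \frac{\mathrm dy_j}{\mathrm du}=\frac{|f_j(\ph)|/|\ph|}{\mu(1-y_1)(1-y_2)} . \]
The right side increases in $y$. So for $\mu'>\mu$ we get $y^{\mu'}\le y^\mu$, and then $y^{\mu'}\le(\mu/\mu')y^\mu$ by integration. Thus every $\mu'>\mu$ is capturing. Take $\mu_c$ to be the infimum of the ratios that are not escaping.
\end{proof}

For these targets, when $Nv\to\infty$, the critical number of leaders in Theorem~\ref{thm:slow} is therefore $(\mu_c+o(1))Nv$.

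\section{Conclusions}\label{sec:conc}

A robustness certificate that is uniform over attacks can control a graph that moves under its own averaging. This determines the number of leaders needed by a slow Vicsek flock, and, for smooth cutoffs, by a fast one up to logarithms.

We have not proved Theorem~\ref{thm:nec} for the indicator kernel, because our argument needs the degrees to change gradually while the flock tears. We also do not treat radii below about $N^{-1/4}$ when a typical neighborhood contains no leader, or Vicsek's original nonlinear averaging rule. The powers of $L$ have not been optimized.

\appendix
\section{Proofs of the Main Results}

\subsection{Rescaling}

We divide lengths by $\eps$ and work in the frame of the leaders, who then rest at points $\zeta_1,\dots,\zeta_M$. Put
\[ \Lambda=1/\eps,\qquad Q=[0,\Lambda]^2,\qquad k=N\eps^2,\qquad V=v/\eps,\qquad K=\beta+L/k . \]
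Each theorem has $k\ge1$, so $\Lambda^2\le N$.

We use the matching theorem of Leighton and Shor \cite{LS}, in the form of \cite[Theorem 1.1 and (6)]{GTS}. With high probability, some Borel map pushes the uniform measure on $[0,1]^2$ to the empirical measure of $N$ uniform points and moves points by at most $CL^{3/4}N^{-1/2}$. So $Q$ splits into $N$ cells of area $1/k$, the $i$th lying within $CL^{3/4}k^{-1/2}$ of follower $i$.

By Chernoff's bound on a grid, with high probability every disc of radius $2$ holds at most $CkK$ leaders. If $k\beta\ge L^2$, also every open unit disc centered in $Q$ holds at least $ck\beta$ leaders. We work on these events.

The positions and the errors $\theta_i(t)-\theta_*$ of the followers become \emph{step functions} $X_t,\ph_t$ on $Q$, constant on cells. Define
\[ a_t(x,y)=\eta(|X_t(x)-X_t(y)|),\qquad d_t=\int_Qa_t(\cdot,y)\dd y,\qquad P_tu=\frac1{d_t}\int_Qa_t(\cdot,y)u(y)\dd y . \]
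Let $q_t=k^{-1}\sum_l\eta(|X_t-\zeta_l|)$, so that $q_t\le CK$, and let $\kappa_t=q_t/(d_t+q_t)$. The model is exactly
\begin{equation}\label{eq:dyn}
\ph_{t+1}=(1-\kappa_t)P_t\ph_t,\qquad X_{t+1}=X_t+Vf(\ph_{t+1}).
\end{equation}
Note that $f$ is $1$-Lipschitz, $f(0)=0$, and $\|\ph_t\|_\infty\le2\pi$ is non-increasing. We write $U_{t,s}=P_{t-1}\cdots P_s$.

\subsection{The Unperturbed Walk}

Let $a,d,P$ be defined as above with the identity in place of $X_t$, so that $c\le d\le C$. Write $P^ju(x)=\int p_j(x,y)u(y)d(y)\dd y$, where $p_j$ is symmetric. Norms $\|\cdot\|_p$ have $p\in\{1,\infty\}$. The $L^1$ norm is taken with weight $d$, so that $P$ is a contraction for both. Put
\[ Du(x)=\int_{Q\cap B(x,3)}|u(y)-u(x)|\dd y,\qquad [u]_p=\|Du\|_p\le C\|u\|_p . \]
Averaging over $Q\cap B(x,3)\cap B(y,3)$ shows that $\nabla u(x,y):=u(y)-u(x)$ satisfies
\begin{equation}\label{eq:pt}
|\nabla u(x,y)|\le C(Du(x)+Du(y))\qquad\text{if }|x-y|\le3 .
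\end{equation}
A \emph{flux} is an antisymmetric function $J(x,y)$ that vanishes for $|x-y|>3$. We set $\Div J=d^{-1}\int J(\cdot,y)\dd y$ and $\|J\|_p=\|\int|J(\cdot,y)|\dd y\|_p$.

\begin{lemma}\label{lem:ref}
For $1\le j\le N$ we have $p_j\le C/(j\wedge\Lambda^2)$, and $p_j(x,y)\le N^{-5}$ if $|x-y|\ge C\sqrt{jL}$. For $0\le j\le N$,
\begin{gather}
[P^ju]_p\le\frac{CL}{\sqrt{1+j}}\|u\|_p,\qquad \|P^j\Div J\|_p\le\frac{CL}{\sqrt{1+j}}\|J\|_p,\label{eq:ref1}\\
\|P^ju-u\|_p\le CL\sqrt j\,[u]_p,\qquad \|P^{j+1}-P^j\|_{p\to p}\le\frac{CL^2}{1+j}.\label{eq:ref2}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: coupling.} We first prove
\begin{equation}\label{eq:tv}
|P^ju(x)-P^ju(y)|\le Cj^{-1/2}\|u\|_\infty\qquad\text{if }|x-y|\le3 .
\end{equation}
A step from $w$ is a vector $\xi$ with density proportional to $\eta(|\xi|)$, conditioned on $w+\xi\in Q$. Let $b(w)$ be its mean. By symmetry $b_i(w)=0$ if $2\le w_i\le\Lambda-2$. If $w_i<2$, then, in terms of the unconditioned law,
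\[ b_i(w)\ge\tfrac12\,\mathbb E[\xi_i\one_{\xi_i>w_i}]\ge c\,\mathbb P(\xi_i>w_i), \]
and similarly at the opposite side. So $b$ points inward and $\mathbb P(w+\xi\notin Q)\le C|b(w)|$.

Take walkers at $x,y$ with $s=|x-y|>4$. Propose $\xi$ for the first and its mirror image in $(x-y)^\perp$ for the second. Replace a proposal that leaves $Q$ by an independent conditioned step. Let $s'$ be the new distance and $B=|b(x)|+|b(y)|$.

A replacement has probability at most $CB$, and without one $x-y$ keeps its direction. Also $(b(x)-b(y))\cdot(x-y)\le CB$, because $b$ points inward. Hence
\[ \mathbb E(s'-s)\le CB/s,\qquad \mathbb E(s'-s)^2\ge c-CB . \]
For $s_0\le s\le R$ consider
\[ \Psi=s+\sqrt s-\frac{s^2}{8R}+C_1\big(\chi(s,x)+\chi(s,y)\big),\qquad \chi(s,w)=\sum_{i=1}^2\big(e^{-w_i/s}+e^{-(\Lambda-w_i)/s}\big). \]
The first and second derivatives of $\chi$ are $O(1/s)$ and $O(1/s^2)$. Since $s\le\sqrt2\Lambda$, we have $\nabla_w\chi\cdot b(w)\le-c|b(w)|/s$ for large $s_0$. Moreover $0\le\partial_s\Psi\le2$ if $s_0$ is large in terms of $C_1$. Taylor's formula bounds the expected increment of $\Psi$ by
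\[ (C-cC_1)\frac Bs-c\Big(s^{-3/2}+\frac1R\Big)+\frac{CC_1}{s^2}\le-\frac cR, \]
where we choose first $C_1$ and then $s_0$ large. By optional stopping, a distance that starts bounded leaves $[s_0,R]$ in mean time at most $CR$, and leaves through $R$ with probability at most $C/R$.

From distance at most $s_0$, the walkers can be made to meet in a bounded number of steps with probability at least $c$. After a failure their distance is still bounded and we resume the mirror coupling. The mean number of attempts is bounded. So they have not met by time $j$ with probability at most $C/R+CR/j$. Taking $R=\sqrt j$ gives \eqref{eq:tv}, which is trivial for bounded $j$.

\emph{Step 2: pointwise bounds.} The sequence $S_j=\sup p_j$ is non-increasing and $S_1\le C$. By \eqref{eq:tv}, $p_{2j}(x,\cdot)=P^jp_j(x,\cdot)$ varies by at most $CS_j(1+r)/\sqrt j$ over distance $r$. If $j$ is large and $S_{2j}\ge S_j/2$, then for some $x$ it exceeds $S_{2j}/2$ on a set of area $c(j\wedge\Lambda^2)$. Thus $S_{2j}\le\max\{S_j/2,\,C/(j\wedge\Lambda^2)\}$, and the first bound follows by induction.

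For the walk from $x$, the $i$th coordinate has nonpositive drift above $x_i+2$ and nonnegative drift below $x_i-2$. Azuma's inequality, a union bound over the start of the last excursion, and $p_1\le C$ give the tail bound.

\emph{Step 3: operator bounds.} The function $\sup_{|y'-y|\le3}|p_j(x,y')-p_j(x,y)|$ is at most $Cj^{-1/2}/(j\wedge\Lambda^2)$, and at most $2N^{-5}$ if $|x-y|\ge C\sqrt{jL}$. Its integral in either variable is therefore at most $CLj^{-1/2}$. This gives \eqref{eq:ref1}, by the symmetry of $p_j$ and the identity
\[ P^j\Div J(x)=\frac12\iint\big(p_j(x,y)-p_j(x,y')\big)J(y,y')\dd y\dd y' . \]
The case $j=0$ is immediate. Finally, $P^{i+i'}(P-I)u=P^i\Div(a\nabla P^{i'}u)$. Summing this over $i$ with $i'=0$, or taking $i\approx i'$, gives \eqref{eq:ref2}.
\end{proof}

\subsection{Certification against a Moving Adversary}

In each proof we will choose an integer time window $T\ge1$ with $k\ge L^{16}T$. In particular $T\le N$. Put
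\[ \delta=L^{-7},\qquad\gamma=\delta/\sqrt T . \]
The matching bound gives $\|X_0-\mathrm{id}\|_\infty\le\gamma/2$.

\begin{definition}
The motion $X_0,\dots,X_n$ is \emph{admissible} if $X_t=\mathrm{id}+Y_t+E_t$, where
\[ Y_0=0,\qquad\sum_{t<n}\Lip(Y_{t+1}-Y_t)\le\delta,\qquad\max_{t\le n}\|E_t\|_\infty\le\gamma . \]
\end{definition}

When $T\approx1/\beta$, the bound on $E_t$ is the certified radius of \cite{TW}, up to logarithms. The next observation is a continuum form of their estimate for the perturbed weights.

Let $\Phi=\mathrm{id}+Y$ with $\Lip Y\le1/2$, and let $w\in\R^2$. Suppose that $r(y)\ge0$ differs from $|w-\Phi(y)|$ by at most $\sigma\le1$ whenever one of the two is at most $2$. Then
\begin{equation}\label{eq:ann}
\int_Q\big|\eta(r(y))-\eta(|w-\Phi(y)|)\big|\dd y\le C\sigma .
\end{equation}
Indeed, $\Phi^{-1}$ multiplies areas by at most $4$. For Lipschitz $\eta$, the integrand is $O(\sigma)$ and vanishes unless $\Phi(y)$ lies within distance $3$ of $w$. For the indicator, it vanishes unless $\Phi(y)$ lies in an annulus of width $2\sigma$.

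For an admissible motion, let $\bar a_t,\bar d_t,\bar P_t$ be built from $\mathrm{id}+Y_t$ in place of $X_t$. All these kernels vanish for $|x-y|>3$, and \eqref{eq:ann} gives, uniformly in $x,x'$,
\begin{equation}\label{eq:ker}
\begin{gathered}
\int|a_t-\bar a_t|\dd y\le C\gamma,\qquad\int|\bar a_{t+1}-\bar a_t|\dd y\le C\Lip(Y_{t+1}-Y_t),\\
\int|\bar a_t(x,y)-\bar a_t(x',y)|\dd y\le C|x-x'| .
\end{gathered}
\end{equation}
Since $\bar a_0=a$, it follows that $\int|a_t-a|\dd y\le C\delta$. Hence $d_t\ge c$ and $\kappa_t\le CK$.

\begin{proposition}\label{prop:heat}
Let $X_0,\dots,X_n$ be admissible. If $0\le s\le t\le n+1$ and $t-s\le T$, then for $p\in\{1,\infty\}$,
\[ \|U_{t,s}u-P^{t-s}u\|_p\le CL^{-4}\|u\|_p,\qquad[U_{t,s}u]_p\le\frac{CL}{\sqrt{1+t-s}}\|u\|_p . \]
\end{proposition}

\begin{proof}
We drop the index $p$ and shift time so that $u_0=u$ and $u_{r+1}=P_ru_r$. All times below lie in the given window. The identity $d_r(u_{r+1}-u_r)=\int a_r\nabla u_r\dd y$ gives $\|u_{r+1}-u_r\|\le C[u_r]$ and
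\[ u_{r+1}=Pu_r+\Div J_r-\frac{d_r-\bar d_r}{d}(u_{r+1}-u_r)-\sigma_r(u_{r+1}-u_r), \]
where $J_r=(a_r-a)\nabla u_r$ and $\sigma_r=(\bar d_r-d)/d$. By \eqref{eq:pt} and \eqref{eq:ker}, $\|J_r\|\le C\delta[u_r]$ and the third term has norm at most $C\gamma[u_r]$. Also
\[ \max_r\|\sigma_r\|_\infty+\sum_r\|\sigma_{r+1}-\sigma_r\|_\infty\le C\delta . \]

Apply Duhamel's formula on an interval $[s,t]$. By \eqref{eq:ref2}, the operators $P^{t-1-r}\sigma_r$ have norm and total variation in $r$ at most $C\delta L^3$. We sum the last term by parts, and use \eqref{eq:ref1} and $\gamma\le\delta/\sqrt{t-r}$ for the others. For any fixed function $w$ this gives
\begin{equation}\label{eq:cons}
\|u_t-P^{t-s}u_s\|\le C\delta L\sum_{r=s}^{t-1}\frac{[u_r]}{\sqrt{t-r}}+C\delta L^3\max_{s\le r\le t}\|u_r-w\| .
\end{equation}
Take $w=u_s$ and put $G=\max_{s\le r<t}[u_r]$. Applying \eqref{eq:cons} and \eqref{eq:ref2} at each time in $[s,t]$, and absorbing the last term, we get $\max_r\|u_r-u_s\|\le CL\sqrt{t-s}\,G$. Therefore
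\begin{equation}\label{eq:cons2}
\|u_t-P^{t-s}u_s\|\le C\delta L^4\sqrt{t-s}\,G .
\end{equation}

For $t\ge2$ let $m$ be the largest power of two with $m\le t/2$. Then
\[ u_t=(u_t-Pu_{t-1})+\sum_{j=1,2,4,\dots,m/2}P^j\big(u_{t-j}-P^ju_{t-2j}\big)+P^mu_{t-m} . \]
There are $O(L)$ terms. With $S=\max_r\|u_r\|$, estimates \eqref{eq:ref1} and \eqref{eq:cons2} give
\[ [u_t]\le C\delta L^6\max_{t/2\le r<t}[u_r]+CLt^{-1/2}S . \]
Since $\delta L^6=1/L$, we conclude that $\max_t\sqrt{1+t}\,[u_t]\le CLS$. Now \eqref{eq:cons} with $s=0$ and $w=0$ gives $\|u_t-P^tu\|\le C\delta L^3S$. Hence $S\le2\|u\|$, and both claims follow.
\end{proof}

Write $\langle u\rangle=\int ud/\int d$.

\begin{corollary}\label{cor:mix}
Let $T=\lceil L^4\Lambda^2\rceil$, let $X_0,\dots,X_n$ be admissible, and let $s+T/2\le t\le n+1$. Then $\osc U_{t,s}u\le N^{-10}\osc u$, and
\[ U_{t,s}u=\langle u\rangle+O\big(L^{-4}\langle|u|\rangle\big)\qquad\text{for every step function }u . \]
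\end{corollary}

\begin{proof}
We have $\osc u\le C\Lambda[u]_\infty$ by \eqref{eq:pt}. So by Proposition~\ref{prop:heat} every $CL^2\Lambda^2$ steps halve the oscillation, which gives the first claim. At $t-s=\lceil T/2\rceil$ the second follows from the first, the $L^1$ estimate, $\langle Pu\rangle=\langle u\rangle$, and $\|u\|_\infty\le CN\langle|u|\rangle$. It persists at later times by the maximum principle.
\end{proof}

\subsection{The Flock as an Adversary}

Put $G_t=[\ph_t]_\infty$. From now on an unmarked norm of a function on $Q$ is the supremum norm.

\begin{lemma}\label{lem:boot}
There is $c_0>0$ such that $X_0,\dots,X_{n+1}$ is admissible whenever
\begin{equation}\label{eq:boot}
V\sum_{t\le n}G_t\le c_0\delta\qquad\text{and}\qquad VK\sum_{t\le n}\|\ph_t\|\le c_0\gamma .
\end{equation}
If $M=0$, the second condition is not needed.
\end{lemma}

\begin{proof}
Set $Y_0=0$ and $Y_{t+1}=Y_t+Vf(\bar P_t\ph_t)$. Suppose that this decomposition is admissible up to time $t\le n$. Averaging operators preserve constants, so \eqref{eq:pt} and \eqref{eq:ker} give
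\[ \Lip(\bar P_t\ph_t)\le CG_t,\qquad\|\bar P_t\ph_t-P_t\ph_t\|\le C\gamma G_t . \]
Also $\|P_t\ph_t-\ph_{t+1}\|\le CK\|\ph_t\|$, and this difference is zero if $M=0$. Therefore
\[ \Lip(Y_{t+1}-Y_t)\le CVG_t,\qquad\|E_{t+1}-E_t\|\le C\gamma VG_t+CVK\|\ph_t\| . \]
Summing, and using $\|E_0\|\le\gamma/2$, proves admissibility up to time $t+1$.
\end{proof}

So in an induction on $n$ we may assume that $X_0,\dots,X_n$ is admissible while we verify \eqref{eq:boot}. We record three facts for this purpose, valid up to time $n+1$. By \eqref{eq:dyn},
\begin{equation}\label{eq:duh}
\ph_t=U_{t,s}\ph_s-\sum_{r=s}^{t-1}U_{t,r+1}(\kappa_rP_r\ph_r).
\end{equation}
For $t-s\le T$, Proposition~\ref{prop:heat} then gives
\begin{equation}\label{eq:grad}
G_t\le[U_{t,s}\ph_s]_\infty+CLK\sqrt T\|\ph_s\|\le CL\Big(\frac{\osc\ph_s}{\sqrt{1+t-s}}+K\sqrt T\|\ph_s\|\Big).
\end{equation}
Finally, if $KT\le C$, then
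\begin{equation}\label{eq:decay}
\|\ph_{s+T}\|\le\Big(1-c\inf_Q\sum_{r=s}^{s+T-1}U_{s+T,r+1}\kappa_r\Big)\|\ph_s\| .
\end{equation}
To see this, let $\psi_s=1$ and $\psi_{r+1}=(1-\kappa_r)P_r\psi_r$. Then $|\ph_r|\le\|\ph_s\|\psi_r$. Since $1-\kappa_r\ge e^{-q_r/d_r}$, we have $\psi_r\ge e^{-CKT}\ge c$ for $r\le s+T$. Now apply \eqref{eq:duh} to $\psi$.

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Take $T=2\lceil1/\beta\rceil$ and $\ell=\beta^{-1/2}\wedge\Lambda$. The hypotheses give $k\ge L^{16}T$, $K\le2\beta$ and $V\le L^{-9}\beta\ell$. We prove by induction that $X_0,\dots,X_n$ is admissible and that $\|X_t-\mathrm{id}\|\le\ell/L$ for $t\le n$. This holds for $n=0$. Assume it for $n$.

Let $Q'$ consist of the points of $Q$ at distance at least $\ell/L$ from $\partial Q$. For $x\in Q'$ and $r\le n$ we have $X_r(x)\in Q$, and so $\kappa_r(x)\ge c\beta$. For $T/2\le j\le T$, Lemma~\ref{lem:ref} gives
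\[ P^j\one_{Q\setminus Q'}\le C\,\frac\ell L\,\frac{\sqrt{jL}\wedge\Lambda}{j\wedge\Lambda^2}+CN^{-4}\le\frac C{\sqrt L}. \]
By Proposition~\ref{prop:heat}, each of the first $T/2$ terms of the sum in \eqref{eq:decay} is at least $c\beta$. Hence $\|\ph_t\|\le Ce^{-c\beta t}$ for $t\le n+1$.

Summing \eqref{eq:grad} over consecutive blocks of length $T$ gives
\[ V\sum_{t\le n}G_t\le CVL\beta^{-1/2}\le CL^{-8},\qquad VK\sum_{t\le n}\|\ph_t\|\le CV\le CL^{-2}\gamma . \]
Thus \eqref{eq:boot} holds. Also $\|X_{n+1}-\mathrm{id}\|\le\gamma+CV/\beta\le\ell/L$, which closes the induction. The events used do not involve the headings.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:none}]
Take $T=\lceil L^4\Lambda^2\rceil$, so that $k\ge L^{16}T$. While the motion is admissible, each block of $T$ steps multiplies $\osc\ph_t$ by at most $N^{-10}$. Proposition~\ref{prop:heat} then gives $V\sum_tG_t\le CVL\sqrt T\le CL^{-8}$. By Lemma~\ref{lem:boot} the motion is admissible forever. So the nested intervals $[\inf\ph_t,\sup\ph_t]$ shrink to a point.
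\end{proof}

\subsection{Slow Flocks}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Along a subsequence with $\beta>L^{-11}\eps^2$ we have $\mu=\infty$, and Theorem~\ref{thm:suff} applies. So assume that $\beta\le L^{-11}\eps^2$, and take $T=\lceil L^4\Lambda^2\rceil$. Then
\[ k\ge L^{16}T,\qquad K\le2L^{-11}\Lambda^{-2},\qquad V\Lambda\le L^{-30},\qquad KT+vT=o(1). \]

\emph{Step 1: admissibility.} Fix a constant $C_2$. We claim that $X_0,\dots,X_{n+1}$ is admissible whenever
\begin{equation}\label{eq:path}
v\sum_{t\le n}\|\ph_t\|\le C_2 .
\end{equation}
We argue by induction. For $t\le T$, \eqref{eq:grad} gives $G_t\le CL/\sqrt{1+t}$. For $t>T$, the first inequality in \eqref{eq:grad} and Corollary~\ref{cor:mix} give $G_t\le CLK\sqrt T\|\ph_{t-T}\|$. Since $V=v\Lambda$,
\[ V\sum_{t\le n}G_t\le CVL\sqrt T+CC_2LK\sqrt T\Lambda=O(L^{-8}),\qquad VK\sum_{t\le n}\|\ph_t\|\le C_2K\Lambda=O(L^{-2}\gamma). \]
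The claim follows from Lemma~\ref{lem:boot}.

\emph{Step 2: counting the active leaders.} Put $Z_t=\eps(X_t(0)-X_0(0))$ and $Q_t=Q+\Lambda Z_t$. For an admissible motion, $\|Y_t-\Lambda Z_t\|\le C\delta\Lambda$. Let $\sigma=C(\delta+\eps)$ with $C$ large. For a leader at $\zeta$, consider
\[ I(\zeta)=\int_Q\eta(|X_t(x)-\zeta|)\dd x . \]
This is always at most $C$, and it is zero if $\zeta$ is farther than $\sigma\Lambda$ from $Q_t$.

Suppose that $\zeta\in Q_t$ is farther than $\sigma\Lambda$ from $\partial Q_t$. Then $x\mapsto\zeta-Y_t(x)$ is a contraction of $Q$, and its fixed point $x_0$ is at distance at least $3$ from $\partial Q$. By \eqref{eq:ann} with $\Phi=\mathrm{id}$ and $w=x_0$, we get $I(\zeta)=c_\eta+O(\delta)$, where $c_\eta=\int_{\R^2}\eta(|x|)\dd x$.

We have $\kappa_td=(1+o(1))q_t$ and $\int d=(1+o(1))c_\eta\Lambda^2$. So each such leader contributes $(1+o(1))/N$ to $\langle\kappa_t\rangle$, and no leader contributes more than $C/N$. In particular $\langle\kappa_t\rangle\le C\beta$. If $M\to\infty$, the Glivenko--Cantelli theorem for rectangles gives, with high probability and uniformly over admissible times,
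\begin{equation}\label{eq:overlap}
\langle\kappa_t\rangle=\beta\big(A(Z_t)+o(1)\big).
\end{equation}

\emph{Step 3: the limit equation.} Let $\mu<\infty$ and fix $S>0$. Condition \eqref{eq:path} holds for $n\le S/v$, with $C_2=2\pi(S+1)$. Put $m_t=\langle\ph_t\rangle$. By (A3) and $\eps\to0$, $m_0=\alpha+o(1)$ with high probability. By \eqref{eq:duh} and Corollary~\ref{cor:mix}, for $T\le t\le S/v$,
\[ \osc\ph_t\le CN^{-10}+CKT=o(1),\qquad U_{t,0}\ph_0=\alpha+o(1). \]
Now use \eqref{eq:duh} with $s=0$. The first $T$ and last $T$ terms of the sum total $O(KT)$. In every other term, $\kappa_rP_r\ph_r$ lies between $(m_r\pm o(1))\kappa_r$. By Corollary~\ref{cor:mix} that term equals
\[ \langle\kappa_r\rangle m_r+o(\beta)=v\big(\mu A(Z_r)m_r+o(1)\big). \]
Here we used \eqref{eq:overlap} if $\mu>0$, and $\langle\kappa_r\rangle\le C\beta=o(v)$ if $\mu=0$. Thus, uniformly for $T\le t\le S/v$,
\[ m_t=\alpha-v\sum_{r<t}\mu A(Z_r)m_r+o(1),\qquad Z_t=v\sum_{r<t}f(m_r)+o(1). \]
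By Gronwall's inequality, at $n_0=\lfloor S/v\rfloor$ we have
\begin{equation}\label{eq:lim}
Z_{n_0}=z(S)+o(1),\qquad\|\ph_{n_0}-\ph(S)\|=o(1),
\end{equation}
where $(z,\ph)$ solves \eqref{eq:ode}.

\emph{Step 4: escape.} Let $\mu$ be escaping, and choose $S$ and $j$ with $|z_j(S)|>1$. Since its last visit to $[-1,1]^2$, the point $z$ has moved with constant velocity. So $z_j(S)f_j>0$ on an interval around $\ph(S)$, which we take closed and small. By \eqref{eq:lim}, at time $n_0$ every follower has its error in this interval, and its $j$th coordinate puts it out of range of all leaders. Averaging preserves the interval, and the followers keep moving away. Both properties therefore hold forever, and no follower's error tends to $0$.

\emph{Step 5: capture.} Suppose that \eqref{eq:path} holds up to a time $n_0$. Suppose also that at least $c_1M$ leaders lie in $Q_{n_0}$ at distance at least $2\rho\Lambda$ from its boundary, where $\sigma<\rho\le1$ and $c_1>0$ is a constant.

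While the motion is admissible and $|Z_t-Z_{n_0}|\le\rho$, Step 2 gives $\langle\kappa_t\rangle\ge c_1\beta/2$. Then \eqref{eq:decay} and Corollary~\ref{cor:mix} give $\|\ph_{s+T}\|\le(1-cc_1\beta T)\|\ph_s\|$. Summing up to one step beyond these times,
\begin{equation}\label{eq:rest}
v\sum_{t\ge n_0}\|\ph_t\|\le\frac{Cv}{c_1\beta}\|\ph_{n_0}\| .
\end{equation}
If the right side is at most $\rho$, then $|Z_t-Z_{n_0}|\le\rho$ persists, and so does \eqref{eq:path} with $C_2+1$. The decay then continues forever and the flock is steered.

If $\mu=\infty$, take $n_0=0$ and $\rho=(\sigma+v/\beta)^{1/2}\to0$. By Markov's inequality we may take $c_1=1/2$ with high probability, and the right side of \eqref{eq:rest} is $o(\rho)$.

If $\mu<\infty$ is capturing, fix $\rho>0$ with $\sup|z|_\infty\le1-8\rho$, and take $n_0=\lfloor S/v\rfloor$. By \eqref{eq:lim} and Glivenko--Cantelli, the condition on the leaders holds with $c_1$ independent of $S$. Since $A(z)$ is bounded below, $\ph(S)\to0$ as $S\to\infty$. For a large fixed $S$, the right side of \eqref{eq:rest} is therefore at most $\rho$.
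\end{proof}

\subsection{Fast Flocks}

When a flock tears, its motion ceases to be admissible. We use the certificate until a strip has left the leaders behind, and then an energy estimate that holds for arbitrary configurations.

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
By reflection we may assume that $0<\alpha<2\pi$.

\emph{Step 1: the initial phase.} Take $T=\lceil L^{10}/V^2\rceil$. The hypotheses give
\[ k\ge L^{16}T,\qquad KT\le CL^{-19},\qquad V\le L^{-9}. \]
By Hoeffding's inequality, given the positions, $\|P_0\ph_0-\alpha\|\le C\sqrt{L/k}$ with high probability. Hence $\|\ph_1-\alpha\|\le CL^{-7}/\sqrt T$. Using \eqref{eq:grad} with $s=1$, we find inductively for $n\le T$ that
\[ V\sum_{t\le n}G_t\le CV+CLVKT^{3/2}\le CL^{-9},\qquad VK\sum_{t\le n}\|\ph_t\|\le CVKT\le CL^{-7}\gamma . \]
So the motion is admissible up to time $T$, and \eqref{eq:duh} gives
\begin{equation}\label{eq:init}
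\|\ph_t-\alpha\|=o(1)\qquad\text{for }1\le t\le T .
\end{equation}

\emph{Step 2: a comparison quantity.} We return to the $N+M$ individual agents, with positions $X_i(t)$ and errors $\ph_i(t)$. Fix a small $\vartheta>0$ depending on $\alpha$. For $t\ge1$ all errors lie in $\mathcal I=[0,\alpha+\vartheta/2]$, and those of the followers are positive.

Let $\nu=e(\theta_*+\alpha+\vartheta)$ and
\[ h(\ph)=\nu\cdot f(\ph)=\cos(\alpha+\vartheta-\ph)-\cos(\alpha+\vartheta). \]
Let $\tilde h$ equal $h$ on $[\alpha-\vartheta,\alpha+\vartheta/2]$, and continue it to the left along its tangent. Then $\tilde h$ is concave on $\mathcal I$, with slope at least $\sin(\vartheta/2)$.

We also have $\tilde h\ge h$ on $\mathcal I$. Where $\alpha+\vartheta-\ph\le\pi/2$, this follows from concavity. Elsewhere the first cosine is at most $1-c$, while its tangent is $1-O(\vartheta)$.

Put
\[ \xi_i(t)=\nu\cdot X_i(t)-\max_{x\in Q}\nu\cdot x,\qquad w_i(t)=\xi_i(t)-tV\tilde h(\ph_i(t)),\qquad H(t)=\max_iw_i(t)_+ . \]
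Leaders have $w_i\le0$, and $H(1)=0$. Let $D_i=\sum_jW_{ij}\in[1,CN]$ and $\Pi_{ij}=W_{ij}/D_i$. For a follower, $h\le\tilde h$ and concavity give
\begin{equation}\label{eq:sub}
w_i(t+1)\le\xi_i(t)-tV\tilde h(\ph_i(t+1))\le\sum_j\Pi_{ij}(t)\big(w_j(t)+\xi_i(t)-\xi_j(t)\big).
\end{equation}
We will prove in Steps 3 and 4 that
\begin{equation}\label{eq:H}
H(t)\le CL^4\sqrt t\qquad\text{for }1\le t\le N^2 .
\end{equation}
By \eqref{eq:sub}, $H(t+1)\le H(t)+2$, which covers $t\le L^8$. By summing over dyadic scales it is then enough to show that
\begin{equation}\label{eq:dyad}
H(t)\le H(s)+CL^4\sqrt s\qquad\text{if }L^8/2\le s\le t\le2s\wedge N^2 .
\end{equation}

\emph{Step 3: averaging dissipates energy.} For a vector $g$ write
\[ \|g\|_t^2=\sum_iD_i(t)g_i^2,\qquad\mathcal E_t(g)=\sum_{i,j}W_{ij}(t)(g_i-g_j)^2 . \]
We first show that every configuration satisfies
\begin{equation}\label{eq:bip}
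\sum_{i,j}W_{ij}(g_i+g_j)^2\ge c\sum_{i,j}W_{ij}g_i^2 .
\end{equation}
Group the agents by the squares of a grid of side $1/2$. Weights within a group $F$ are at least $1$, so its pairs contribute at least $2|F|\sum_Fg_i^2$ on the left. Consider the terms on the right with $i\in F$ and $j\in F'$. If $|F'|\le|F|$, they total at most $C|F|\sum_Fg_i^2$. Otherwise we use $g_i^2\le2(g_i+g_j)^2+2g_j^2$ and the same bound for $F'$. Each group interacts with boundedly many others, so \eqref{eq:bip} follows.

Thus the self-adjoint operator $\Pi$ has spectrum in $[-1+c,1]$, and $\|\Pi g\|_t^2\le\|g\|_t^2-c\,\mathcal E_t(g)$.

Now let $\lambda=s^{-1/2}$ and $g_i(t)=e^{\lambda w_i(t)}$. By \eqref{eq:sub} and Jensen's inequality, $g(t+1)\le(\Pi+\mathcal R)g(t)$ on the followers, where $\mathcal R_{ij}=\Pi_{ij}(e^{\lambda(\xi_i-\xi_j)}-1)$. On the leaders $g\le1$. We have $\|\mathcal Rg\|_t\le C\lambda\|g\|_t$ and $\|\Pi g-g\|_t^2\le\mathcal E_t(g)$, and by symmetry
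\[ \langle g,\mathcal Rg\rangle_t=\sum_{i,j}W_{ij}\big(\cosh(\lambda(\xi_i-\xi_j))-1\big)g_ig_j\le C\lambda^2\|g\|_t^2 . \]
Expanding the square and using Young's inequality gives, for some $c_2>0$,
\begin{equation}\label{eq:en1}
\|g(t+1)\|_t^2\le(1+C/s)\|g(t)\|_t^2-c_2\mathcal E_t(g(t))+CN^2 .
\end{equation}

\emph{Step 4: dissipation pays for the change of degrees.} By (A4), $\log(\eta+N^{-4})$ is $CL^2$-Lipschitz. Between times $t-1$ and $t$, the distance from $i$ to $j$ changes by at most $V|\ph_i(t)-\ph_j(t)|$. Since $L^2V=o(1)$,
\[ \|g(t)\|_t^2-\|g(t)\|_{t-1}^2\le CL^2\sum_{i,j}(W_{ij}+N^{-4})\,V|\ph_i-\ph_j|\,g_i^2 , \]
with the right side evaluated at time $t$. The part containing $N^{-4}$ is at most $\|g\|_t^2/s$.

Consider a pair with $W_{ij}>0$. If $g_j/g_i\notin[1/2,2]$, then $g_i^2\le4(g_i-g_j)^2$, so these pairs total $o(1)\mathcal E_t(g)$. For the other pairs, the lower bound on the slope of $\tilde h$ gives
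\[ V|\ph_i-\ph_j|\le\frac Ct\big(|w_i-w_j|+2\big)\le\frac{C|g_i-g_j|}{\sqrt s\,g_i}+\frac Cs . \]
Young's inequality now yields
\[ \|g(t)\|_t^2\le\|g(t)\|_{t-1}^2+\frac{c_2}4\mathcal E_t(g(t))+\frac{CL^4}s\|g(t)\|_t^2 . \]
Since $L^4/s=o(1)$, this and \eqref{eq:en1} give
\[ \|g(t+1)\|_t^2\le(1+CL^4/s)\|g(t)\|_{t-1}^2+CN^2 . \]
We iterate at most $s$ times, starting from $\|g(s)\|_{s-1}^2\le CN^2e^{2\lambda H(s)}$. The result is $e^{2\lambda H(t)}\le CN^4e^{CL^4}e^{2\lambda H(s)}$. This proves \eqref{eq:dyad}, and hence \eqref{eq:H}.

\emph{Step 5: one follower does not turn.} Let $i$ be the follower whose cell contains a corner of $Q$ maximizing $\nu\cdot x$, so that $\xi_i(0)\ge-1$. Put $y_t=\xi_i(t)/t$. By \eqref{eq:init}, $y_T=V(h(\alpha)+o(1))$. For $T\le t<N^2$, \eqref{eq:H} gives
\[ V\tilde h(\ph_i(t+1))\ge y_t-CL^4t^{-1/2}, \]
and $L^4T^{-1/2}\le V/L$. As long as $y_t\ge Vh(\alpha-\vartheta/2)$, this forces $\ph_i(t+1)\ge\alpha-\vartheta$. There $\tilde h=h$, so
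\[ y_{t+1}=\frac{ty_t+Vh(\ph_i(t+1))}{t+1}\ge y_t-CL^4t^{-3/2}. \]
These losses total at most $CV/L$, so the condition on $y_t$ never fails. Hence $\ph_i(t)\in[\alpha-\vartheta,\alpha+\vartheta/2]$ for $1\le t\le N^2$.

\emph{Step 6: the separation is permanent.} The lag $-e(\theta_*)\cdot X_j(t)$ of any agent increases by $V(1-\cos\ph_j(t+1))\ge0$ at each step. So it has a limit, possibly $+\infty$. The lags of the leaders are constant and at most $2\Lambda\le2\sqrt N$. Since $V\ge N^{-1/2}$, Step 5 shows that the limiting lag of follower $i$ is at least $cN^{3/2}$.

There are at most $2N$ agents. So some closed interval of length $3$ between $2\sqrt N$ and $cN^{3/2}$ contains no limit. From some time on, the agents above this interval form a nonempty group of followers with no edge to any other agent. Their errors are positive at that time, and their smallest error never decreases afterwards. The flock is not steered.
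\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
We may argue along subsequences. If $v\le L^{-30}\eps^2$, then $M_*=\max\{1,Nv\}$, and the two claims are the cases $\mu=\infty$ and $\mu=0$ of Theorem~\ref{thm:slow}. Otherwise $Nv^2\ge L^{30}$ and $M_*\le L^{30}Nv^2/\eps^2$. Then $M\ge L^{18}M_*$ implies the hypotheses of Theorem~\ref{thm:suff}, and $M\le L^{-60}M_*$ implies those of Theorem~\ref{thm:nec}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{CST} J. Calder, D. Slep\v{c}ev and M. Thorpe. Rates of convergence for Laplacian semi-supervised learning with low labeling rates. \emph{Res. Math. Sci.} 10, 2023.
\bibitem{CL} G. Chen and Z. Liu. Flocking with general local interaction and large population. arXiv:1912.10751.
\bibitem{CLG} G. Chen, Z. Liu and L. Guo. The smallest possible interaction radius for flock synchronization. \emph{SIAM J. Control Optim.} 50, 2012.
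\bibitem{Couzin} I. Couzin, J. Krause, N. Franks and S. Levin. Effective leadership and decision-making in animal groups on the move. \emph{Nature} 433, 2005.
\bibitem{Davies} E. B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. \emph{Amer. J. Math.} 109, 1987.
\bibitem{DHZ} A. Dembo, R. Huang and T. Zheng. Random walks among time increasing conductances: heat kernel estimates. arXiv:1705.07534.
\bibitem{GTS} N. Garc\'ia Trillos and D. Slep\v{c}ev. On the rate of convergence of empirical measures in $\infty$-transportation distance. \emph{Canad. J. Math.} 67, 2015. arXiv:1407.1157.
\bibitem{HK} R. Huang and T. Kumagai. Stability and instability of Gaussian heat kernel estimates for random walks among time-dependent conductances. arXiv:1506.02193.
\bibitem{JLM} A. Jadbabaie, J. Lin and A. S. Morse. Coordination of groups of mobile autonomous agents using nearest neighbor rules. \emph{IEEE Trans. Automat. Control} 48, 2003.
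\bibitem{LS} T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica} 9, 1989.
\bibitem{LR} T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. \emph{Ann. Probab.} 14, 1986.
\bibitem{LHH} Z. Liu, J. Han and X. Hu. The proportion of leaders needed for the expected consensus. \emph{Automatica} 47, 2011.
\bibitem{LWWDH} Z. Liu, L. Wang, J. Wang, D. Dong and X. Hu. Distributed sampled-data control of nonholonomic multi-robot systems with proximity networks. \emph{Automatica} 77, 2017. arXiv:1609.02174.
\bibitem{TG} G. Tang and L. Guo. Convergence of a class of multi-agent systems in probabilistic framework. \emph{J. Syst. Sci. Complex.} 20, 2007.
\bibitem{TW} M. Thorpe and B. Wang. Robust certification for Laplace learning on geometric graphs. \emph{MSML}, 2021. arXiv:2104.10837.
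\bibitem{Vicsek} T. Vicsek, A. Czir\'ok, E. Ben-Jacob, I. Cohen and O. Shochet. Novel type of phase transition in a system of self-driven particles. \emph{Phys. Rev. Lett.} 75, 1995.
\end{thebibliography}

\end{document}
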